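\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\df}{\hat{\mathsf{df}}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Out-of-sample error estimation with an arbitrary convex penalty]{Out-of-sample error estimation for M-estimators with an arbitrary convex penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In linear regression with Gaussian covariates, Bellec proposed an estimate $\hat R$ of the out-of-sample error $R$ of a penalized $M$-estimator. He proved an error bound of order $n^{-1/2}$ for $p=O(n)$, assuming either strong convexity, or an $\ell_1$ penalty with a sparse signal and a large tuning parameter. We show that the same bound holds for every convex penalty.

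We also prove an exponential inequality for $\hat R-R$ with absolute constants. It holds for all $n$ and $p$, every convex penalty and every convex loss with 1-Lipschitz derivative. It shows that the trace $v$ of the Jacobian of the score vector acts as the sample size: the requirement $v\gg n^{3/4}$ of the earlier bound becomes $v\gg\log(n+p)$. The inequality has three terms, and each is matched in some regime, up to a logarithmic factor, by a lower bound valid for all estimates.

\smallskip\noindent\emph{Keywords:} M-estimators, out-of-sample error, degrees of freedom, Huber loss, Kac--Rice formula.
\end{abstract}
\maketitle

\section{Introduction}

Suppose that we observe $(X,y)$ with
\begin{equation}
y=X\beta+\ep,
\end{equation}
where the rows $x_1,\dots,x_n\in\R^p$ of $X$ are iid $N(0,\Sigma)$. The noise $\ep$ is independent of $X$ and need not have any moments. Given a convex loss $\rho$ and a convex penalty $g$, let
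\begin{equation}\label{eq:M}
\hat\beta\in\argmin_{b\in\R^p}\ \frac1n\sum_{i=1}^n\rho(y_i-x_i^\top b)+g(b).
\end{equation}
The quantity to be estimated is the out-of-sample error $R=\|\Sigma^{1/2}(\hat\beta-\beta)\|^2$. With $\psi=\rho'(y-X\hat\beta)\in\R^n$ the score vector, Bellec \cite{B23} proposed
\begin{equation}\label{eq:Rhat}
\hat R=\frac{\|\psi\|^2(2\df-p)+\|\Sigma^{-1/2}X^\top\psi\|^2}{v^2},
\qquad v=\Tr\frac{\partial\psi}{\partial y},
\qquad \df=\Tr\frac{\partial X\hat\beta}{\partial y}.
\end{equation}
This formula unifies earlier ones for least squares \cite{Leeb}, the Lasso \cite{BEM,MM} and $\hat\beta=0$ \cite{Dicker}. The main result of \cite{B23}, its Theorem 2.1, states that if $\rho'$ is 1-Lipschitz, $p\le\gamma n$ and $g$ is $\mu$-strongly convex with respect to $\Sigma$, then
\begin{equation}\label{eq:old}
\E\Big[\Big(\frac vn\Big)^2\frac{|\hat R-R|}{\|\psi\|^2/n+R}\Big]\le\frac{C(\mu,\gamma)}{\sqrt n}.
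\end{equation}
It gives analogous bounds for a strongly convex loss with $\gamma<1$, and for the Lasso and Huber Lasso when the signal and the contamination are sparse and the tuning parameter is large. The problem of characterizing the pairs $(\rho,g)$ for which such a result holds is raised in \cite[Section 2.1]{B23}.

Later work on $\hat R$ and related estimates has also relied on structural conditions. The Lasso results of \cite{CMW} require sparsity below a phase transition. The results of \cite{BS,B25} use a strongly convex penalty or, without a penalty, a loss with positive second derivative. Bellec and Koriyama \cite{BK} prove $\hat R-R=o_\P(1)$ for $g=0$, Huber-type losses and $p/n\to\gamma<1$, when the noise has a smooth component. The recent analysis of mean-field and approximate leave-one-out estimates in \cite{ALO1,ALO2} reaches the rate $n^{-1/2}$ for nonsmooth penalties, provided that they are strongly convex. All these papers take $p=O(n)$.

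\medskip\noindent\textbf{Contributions.}
We prove that \eqref{eq:old} holds for every convex penalty, with a constant depending on $\gamma$ only (Theorem~\ref{thm:mean}). Among the losses considered in \cite{B23}, the answer to the characterization problem for \eqref{eq:old} is therefore that all pairs $(\rho,g)$ qualify.

The weight $(v/n)^2$ makes \eqref{eq:old} uninformative unless $v\gg n^{3/4}$. Our main result (Theorem~\ref{thm:main}) replaces it by the correct dependence on $v$, and removes the restriction on $p$. Let $\varsigma=\|\psi\|/v$ and $t\ge\log(n+p)$. With probability at least $1-13e^{-t}$, if $v\ge t$ then
\begin{equation}\label{eq:intro}
|\hat R-R|\le C\Big\{\varsigma^2(\sqrt{pt}+t)+\varsigma\sqrt{Rt}+R\sqrt{t/v}\Big\},
\end{equation}
where $C$ is an absolute constant. This covers fits that are close to interpolation and Huber fits with few inliers. When $\varsigma^2\asymp1/n$, the first term vanishes for $p$ nearly as large as $n^2$. Proposition~\ref{prop:lower} gives a matching lower bound for each of the three terms, up to the logarithm.

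We keep the other assumptions of \cite{B23}: the design is Gaussian, $\Sigma$ is known and $\rho'$ is Lipschitz. We do not know whether the condition $t\ge\log(n+p)$ can be dropped.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:main} states the results and deduces the upper bounds from two propositions. Section~\ref{sec:deriv} establishes uniqueness and differentiability of $\hat\beta$. Sections~\ref{sec:comp} and~\ref{sec:stein} prove the two propositions, and Section~\ref{sec:lower} proves the lower bounds.

\medskip\noindent\textbf{Notation.}
The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$. We write $I\{\cdot\}$ for indicators, $e_i,e_j$ for canonical basis vectors, $\partial_{ij}=\partial/\partial x_{ij}$ and $\|\nabla f\|_F^2=\sum_{i,j}\|\partial_{ij}f\|^2$. The Poisson weights are $\Poi(k;\lambda)=e^{-\lambda}\lambda^k/k!$. The constant $C$ is absolute and $C_\gamma$ depends on $\gamma$ only. Both may change from line to line.

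\section{Main result}\label{sec:main}

\subsection{Assumptions}
The following hold throughout the paper.

\begin{assumption}[Loss]
The function $\rho:\R\to\R$ is convex and differentiable, and $\rho'$ is 1-Lipschitz.
\end{assumption}
\begin{assumption}[Distribution]
The matrix $X$ has iid $N(0,\Sigma)$ rows with $\Sigma\succ0$. The vector $\ep$ is independent of $X$ and has a Lebesgue density $f_\ep$ on $\R^n$.
\end{assumption}
\begin{assumption}[Penalty]
The function $g:\R^p\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
\end{assumption}

The first two are the assumptions of \cite{B23}. The third allows all norms, all closed convex constraints and $g=0$.

\subsection{Jacobians at the observed data}
Let $\Omega$ be the event that \eqref{eq:M} has a minimizer and $\psi\neq0$. All minimizers give the same $\psi$, by \eqref{eq:mono} below. Restricting to $\Omega$ loses nothing. Indeed, the derivative of $\psi$ vanishes almost everywhere on $\{\psi=0\}$ where it exists, and $\hat R$ is then $0/0$.

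Lemma~\ref{lem:deriv} shows that, almost surely on $\Omega$, the minimizer is unique and differentiable in the data, that $V=\partial\psi/\partial y$ satisfies $0\preceq V\preceq I_n$, and that $0\le\df\le p$. We write
\[
h=\Sigma^{1/2}(\hat\beta-\beta),\qquad s=\Sigma^{-1/2}X^\top\psi,\qquad
\alpha=\|h\|=\sqrt R,\qquad\tau=\|\psi\|,\qquad v=\Tr V .
\]
To avoid dividing by $v$, we state the bounds for
\begin{equation}
U=v^2R-\tau^2(2\df-p)-\|s\|^2,
\end{equation}
which equals $v^2(R-\hat R)$ when $v>0$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $n,p\ge1$ and $t\ge\log(n+p)$. Outside an event of probability at most $13e^{-t}$, we have on $\Omega$
\begin{equation}\label{eq:main}
|U|\le C\Big\{\tau^2(\sqrt{pt}+t)+v\tau\sqrt{Rt}+R\big(v^{3/2}\sqrt t+t^2\big)\Big\}.
\end{equation}
In particular \eqref{eq:intro} holds if in addition $v\ge t$.
\end{theorem}

In the normalization of \eqref{eq:old} no logarithm is needed.

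\begin{theorem}\label{thm:mean}
If $p\le\gamma n$ then
\[
\E\Big[I\{\Omega\}\frac{|U|}{n^2(\tau^2/n+R)}\Big]\le\frac{C_\gamma}{\sqrt n}.
\]
\end{theorem}

This is \eqref{eq:old} with a constant that does not depend on $g$. Combined with the lower bounds on $v$ in parts (ii) and (iii) of \cite[Theorem 2.1]{B23}, it also gives the error bounds in those parts. We do not bound $v$ from below in general, but $v$ is observed. The next result expresses the error through observed quantities only.

\begin{corollary}\label{cor:obs}
There is an absolute constant $C_1$ such that the following hold on $\Omega\cap\{v\ge C_1t\}$, outside the exceptional event of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] With $\hat R_+=\max(\hat R,0)$,
\[
|\hat R-R|\le C\Big\{\varsigma^2(\sqrt{pt}+t)+\varsigma(\hat R_+t)^{1/2}+\hat R_+\sqrt{t/v}\Big\}.
\]
\item[(ii)] If $\df\ge C_1\sqrt{pt}$ then
\[
\Big|\frac{\hat R}{R}-1\Big|\le C\Big\{\Big(\frac p{\df}\Big)^2\sqrt{\frac tp}+\sqrt{\frac tv}\Big\}.
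\]
\end{enumerate}
\end{corollary}

Replacing $t$ by $t+\log J$ makes these bounds simultaneous over $J$ pairs $(\rho,g)$, as required for parameter tuning.

\subsection{Examples and sharpness}
Let $g$ be a norm, and suppose that $\rho'$ vanishes at $0$ and nowhere else. Then a minimizer exists, and $\psi=0$ forces $\hat\beta=0$ and $y=0$. Hence $\P(\Omega)=1$. This applies to the group Lasso, Slope and nuclear norm penalties with the square or Huber loss.

For the Huber Lasso, $\df=|\hat S|$ and $v=|\hat I|-|\hat S|$, where $\hat S$ is the support of $\hat\beta$ and $\hat I$ is the set of residuals in the quadratic part of the loss \cite[Proposition 2.4]{B23}. If $|\hat S|$ is proportional to $p$, Corollary~\ref{cor:obs}(ii) gives a relative error of order
\[
\Big(\frac{\log(n+p)}{\min(p,|\hat I|-|\hat S|)}\Big)^{1/2}
\]
as soon as this quantity is small. No condition on $\beta$, $\Sigma$, the contamination or the two tuning parameters is involved.

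\begin{proposition}\label{prop:lower}
Take the square loss, $\Sigma=I_p$ and $\ep\sim N(0,\sigma^2I_n)$. Let $\tilde R$ be any measurable function of $(X,y)$.
\begin{enumerate}
\item[(i)] If $g=0$ and $p<n$, so that $v=n-p$, then $\sup_{\beta,\sigma}\P\big(|\tilde R-R|\ge R/(3\sqrt v)\big)\ge1/4$.
\item[(ii)] Let $g$ be the convex indicator of $\{0\}$, let $p\le n^2$ and let $\theta\in[0,1]$. There exist $\sigma^2\in[1/2,1]$ and $\beta$ with $\|\beta\|\le\theta+p^{1/4}n^{-1/2}$ such that
\[
\P\Big(|\tilde R-R|\ge\max\Big\{\frac{\sqrt p}{4n},\frac\theta{\sqrt n}\Big\}\Big)\ge\frac1{16}.
\]
\end{enumerate}
\end{proposition}

Part (i) matches the third term of \eqref{eq:intro}, and shows that relative consistency is impossible in general when $v$ stays bounded. In part (ii) we have $R=\|\beta\|^2$, and $\varsigma^2=\|y\|^2/n^2$ is of order $1/n$. The choice $\theta=0$ matches the first term, and $\sqrt{p/n}\ll\theta\ll1$ matches the second. The rate $\sqrt p/n$ is known \cite{ITV,VG}, and we include its short proof for completeness.

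\subsection{Proof ingredients}
From now on $X$ denotes $X\Sigma^{-1/2}$, which has iid $N(0,1)$ entries, and $G(h)=ng(\beta+\Sigma^{-1/2}h)$. The minimizers are characterized by
\begin{equation}\label{eq:KKT}
r=\ep-Xh,\qquad\psi=\rho'(r),\qquad s=X^\top\psi\in\partial G(h).
\end{equation}
We regard them as functions of $(X,\ep)$. For fixed $X$, derivatives in $\ep$ and in $y$ agree. We will use the bound \cite[Theorem II.13]{DS}
\begin{equation}\label{eq:op}
\P\big(\|X\|_{op}\ge\sqrt n+\sqrt p+\sqrt{2t}\big)\le e^{-t}.
\end{equation}
Suppose that $G$ is $\mu$-strongly convex, with $\mu=0$ allowed. Monotonicity of $\partial G$ and the assumption on $\rho$ give
\begin{equation}\label{eq:coco}
\|\psi-\tilde\psi\|^2+\mu\|h-\tilde h\|^2\le(r-\tilde r)^\top(\psi-\tilde\psi)+(s-\tilde s)^\top(h-\tilde h)
\end{equation}
whenever $\psi=\rho'(r)$, $\tilde\psi=\rho'(\tilde r)$, $s\in\partial G(h)$ and $\tilde s\in\partial G(\tilde h)$. For solutions of \eqref{eq:KKT} with designs $X,\tilde X$ and the same noise, this becomes, as in \cite[Section 4]{B23},
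\begin{equation}\label{eq:mono}
\|\psi-\tilde\psi\|^2+\mu\|h-\tilde h\|^2\le\tilde\psi^\top(X-\tilde X)h-\psi^\top(X-\tilde X)\tilde h .
\end{equation}
When $h\ne0$ and $\psi\ne0$, put
\begin{equation}\label{eq:not}
\begin{gathered}
e_h=h/\alpha,\qquad e_\psi=\psi/\tau,\qquad q=\tau/\alpha,\qquad m=s^\top e_h/\tau,\\
P_h=I_p-e_he_h^\top,\qquad P_\psi=I_n-e_\psi e_\psi^\top .
\end{gathered}
\end{equation}

The first ingredient attaches auxiliary random variables to the data. Two of them are counts whose means are essentially $\df$ and a multiple of $v$.

\begin{proposition}\label{prop:comp}
Let $c$ be a Borel function of $(q,m)$ with $0<c\le q$. After enlarging the probability space, one can define on $\Omega_1=\Omega\cap\{h\ne0\}$ integers $\hat K,K,N\ge0$ and a real number $u>\max(0,-m-c)$ with the following properties.
\begin{enumerate}
\item[(a)] Given $(X,\ep)$, each of $\hat K$ and $N$ is distributed as a sum of independent Bernoulli variables. The conditional mean of $\hat K$ is $\df$, and that of $N$ lies in $[cv/q-1,cv/q]$. Moreover $\hat K-2\le K\le\hat K\le p$.
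\item[(b)] Given $(X,\ep,\hat K,K,N)$, the variable $u(u+m+c)$ has the $\mathrm{Gamma}(K+N+1,1)$ law.
\item[(c)] With $Z=s/\tau+ue_h$, every Borel function $\varphi\ge0$ satisfies
\[
\E\Big[\frac{I\{\Omega_1\}\,\varphi(Z)}{(2u+m+c)\Poi(N;cu)}\Big]\le\sqrt{2\pi}\;\E\varphi(Z_0),\qquad Z_0\sim N(0,I_p).
\]
\end{enumerate}
\end{proposition}

Heuristically, these properties say that $\|Z\|^2\approx p$, $u\approx v/q$ and $u(m+u)\approx\df$. Together these three relations give $U\approx0$.

The proof, in Section~\ref{sec:comp}, applies the Kac--Rice formula to \eqref{eq:KKT} and to the stationarity equations of Gordon's auxiliary problem \cite{Gordon,TAH}. The Kac--Rice formula was used for empirical risk minimization in \cite{MBB,AMS}, to obtain exponential rates for smooth objectives. The description of the design given the fit as a Gaussian matrix tilted by a determinant appears in \cite{ALO1,ALO2}. We average this determinant with an identity of the type found by Godsil and Gutman \cite{GG}.

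The second ingredient is needed only for Theorem~\ref{thm:mean}. It is proved in Section~\ref{sec:stein} from the moment inequality of \cite{B23}.

\begin{proposition}\label{prop:scale}
Let $p\le\gamma n$ and $\kappa=2+\sqrt\gamma$. Fix $\bar\tau,\bar\alpha>0$ such that $\Lambda=\sqrt n\,\bar\alpha/\bar\tau\ge1$, and let $\mathcal E=\Omega\cap\{\tau<\bar\tau,\ \alpha<\bar\alpha,\ \|X\|_{op}<\kappa\sqrt n\}$. Then almost surely
\[
\E\big[\,|U|\,I\{\mathcal E\}\mid\ep\,\big]\le C_\gamma\bar\tau^2(\sqrt n\Lambda+\Lambda^2).
\]
\end{proposition}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $a,b\ge0$ write $a\simeq b$ if $|\sqrt a-\sqrt b|\le C\sqrt t$. This implies $a\le C(b+t)$ and $|a-b|\le C(\sqrt{bt}+t)$. Since $t\ge\log2$, the relation is unaffected by changing $a$ by a bounded amount.

We use two consequences of the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. The first is
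\[
\Poi(k;\lambda)\le e^{-(\sqrt k-\sqrt\lambda)^2}.
\]
The second follows from Chernoff's bound: if $S$ is a sum of independent Bernoulli variables, or a Gamma variable with unit scale, then
\begin{equation}\label{eq:chernoff}
\P\big(|\sqrt S-\sqrt{\E S}|>\sqrt t\big)\le2e^{-t}.
\end{equation}

\emph{Step 1: the case $h=0$.} On $\Omega\cap\{h=0\}$ we have $\psi=\rho'(\ep)$. We also have $\df=0$ almost surely, because the derivative of $h$ vanishes at density points of $\{h=0\}$. Thus
\[
U/\tau^2=p-\|X^\top\rho'(\ep)\|^2/\|\rho'(\ep)\|^2 .
\]
Given $\ep$, the last ratio is $\chi^2_p$. By \eqref{eq:chernoff}, inequality \eqref{eq:main} holds in this case outside an event of probability at most $2e^{-t}$.

\emph{Step 2: five relations on $\Omega_1$.} Apply Proposition~\ref{prop:comp} with
\[
c=\min(q,c_1),\qquad c_1=\sqrt p+\sqrt t+|m|,\qquad\varphi(z)=\exp\big((\|z\|-\sqrt p)^2/8\big).
\]
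Gaussian concentration and $|\E\|Z_0\|-\sqrt p|\le1$ give $\E\varphi(Z_0)\le3e^{1/4}<4$. Let $d=|\|Z\|-\sqrt p|$. By (c) and Markov's inequality, outside an event of probability at most $4e^{-t}$,
\begin{equation}\label{eq:markov}
d^2/8+(\sqrt N-\sqrt{cu})^2\le t+\log\big(\sqrt{2\pi}(2u+m+c)\big).
\end{equation}
Now $m+u=Z^\top e_h$ and $|m|=|e_\psi^\top Xe_h|\le\|X\|_{op}$. Outside the event in \eqref{eq:op}, therefore,
\[
2u+m+c\le2\|Z\|+|m|+c_1\le2d+C\sqrt{n+p+t}.
\]
Since $t\ge\log(n+p)$, the right-hand side of \eqref{eq:markov} is at most $2d+Ct$. Both terms on its left are then at most $Ct$.

Next apply \eqref{eq:chernoff} conditionally to $\hat K$, $N$ and $u(u+m+c)$, using (a) and (b). Put $u_*=v/q$. Outside an event of total probability at most $11e^{-t}$, we have on $\Omega_1$
\begin{equation}\label{eq:five}
\|Z\|^2\simeq p,\qquad N\simeq cu,\qquad N\simeq cu_*,\qquad K\simeq\df,\qquad u(u+m+c)\simeq K+N .
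\end{equation}

\emph{Step 3: conclusion.} Since $\|s/\tau\|^2=\|Z\|^2-2u(m+u)+u^2$,
\begin{equation}\label{eq:decomp}
-U/\tau^2=(\|Z\|^2-p)+2\big(\df-u(m+u)\big)+(u^2-u_*^2).
\end{equation}
The first term is at most $C(\sqrt{pt}+t)$ in absolute value.

From $|m+u|\le\|Z\|\le C(\sqrt p+\sqrt t)$ we get $u\le Cc_1$ and $c_1\le C(\sqrt p+\sqrt t+u)$. Hence $cu\le C(p+t+u^2)$, and $K+N$ obeys the same bound. Write
\[
\df-u(m+u)=(\df-K)+\big(K+N-u(u+m+c)\big)+(cu-N).
\]
Then \eqref{eq:five} gives
\begin{equation}\label{eq:second}
|\df-u(m+u)|\le C(\sqrt{pt}+t+u\sqrt t).
\end{equation}

For the last term of \eqref{eq:decomp}, the relations $cu\simeq N\simeq cu_*$ give $|\sqrt u-\sqrt{u_*}|\le C\sqrt{t/c}$. Consequently
\begin{equation}\label{eq:uu}
u\le2u_*+Ct/c,\qquad|u^2-u_*^2|\le C\Big(\min(u,u_*)^{3/2}\sqrt{t/c}+t^2/c^2\Big).
\end{equation}
If $c=q$, the last bound is at most $C(v^{3/2}\sqrt t+t^2)/q^2$. If $c=c_1$, it is at most $C(u_*\sqrt t+t)$, because $u\le Cc_1$ and $c_1\ge\sqrt t$.

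Finally $u\sqrt t\le u_*\sqrt t+t+|u^2-u_*^2|$, since $(u-u_*)^2\le|u^2-u_*^2|$. Collecting the bounds,
\[
|U|/\tau^2\le C\Big\{\sqrt{pt}+t+u_*\sqrt t+(v^{3/2}\sqrt t+t^2)/q^2\Big\}.
\]
This is \eqref{eq:main}, because $\tau^2u_*=v\tau\sqrt R$ and $\tau^2/q^2=R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:obs}]
(i) For $C_1$ large, the last two terms of \eqref{eq:intro} contribute at most $R/2+C\varsigma^2t$. Hence $R\le2\hat R_++C\varsigma^2(\sqrt{pt}+t)$. Substitute this in the right-hand side of \eqref{eq:intro}.

(ii) Here $h\neq0$, and $t\le p$ because $\df\le p$. Also $t/c\le t/q+\sqrt t\le u_*+\sqrt t$, since $v\ge t$. By \eqref{eq:second} and \eqref{eq:uu},
\[
\df\le C\sqrt p\,(u+\sqrt t)\le C\sqrt p\,(u_*+\sqrt t).
\]
For $C_1$ large this gives $\df\le C\sqrt p\,u_*$, that is, $\varsigma^2\le CpR/\df^2$. Substitute this in \eqref{eq:intro} and use $\df\le p$.
\end{proof}

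\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $T=I\{\Omega\}|U|/(\tau^2+nR)$. We must show that $\E T\le C_\gamma\sqrt n$. We always have $T\le n+p+\|X\|_{op}^2$. By \eqref{eq:op}, the event $\{\|X\|_{op}\ge\kappa\sqrt n\}$ contributes at most $C_\gamma$ to $\E T$. Split the rest of $\Omega$ into the events
\[
E_0=\{\sqrt n\,\alpha\le\tau\},\qquad E_k=\{2^{k-1}\tau<\sqrt n\,\alpha\le2^k\tau\},\quad k\ge1 .
\]
Fix $\ep$. If two designs belong to $E_k$, then \eqref{eq:mono} gives
\[
(\tau-\tilde\tau)^2\le2\kappa\sqrt n(\tilde\tau\alpha+\tau\tilde\alpha)\le4\kappa2^k\tau\tilde\tau,
\]
so that $\tau/\tilde\tau\le2+4\kappa2^k$. The values of $\tau$ on $E_k$ therefore meet at most $C_\gamma(k+1)$ intervals $[\bar\tau/2,\bar\tau)$ with $\bar\tau\in2^{\mathbb Z}$.

On the part of $E_k$ corresponding to one such interval, $\alpha<\bar\alpha:=2^k\bar\tau/\sqrt n$ and $\tau^2+nR\ge4^{k-2}\bar\tau^2$. Proposition~\ref{prop:scale} holds simultaneously for these countably many pairs $(\bar\tau,\bar\alpha)$, with $\Lambda=2^k$. Thus
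\[
\E[T\,I\{E_k\}]\le C_\gamma(k+1)(2^{-k}\sqrt n+1).
\]
The sum over $k\le k_*=\lceil\log_2n\rceil$ is at most $C_\gamma\sqrt n$.

On $\bigcup_{k>k_*}E_k$ we have $\tau^2\le R/n$, and hence $|U-v^2R|\le(p+\kappa^2n)\tau^2\le C_\gamma R$. Apply Theorem~\ref{thm:main} with $t=\log(n+p)$. Its exceptional event contributes at most $C_\gamma$, since $T\le C_\gamma n$. Outside it, \eqref{eq:main} yields
\[
v^2\le C_\gamma\big(v\sqrt t+v^{3/2}\sqrt t+t^2\big).
\]
Hence $v\le C_\gamma t$ and $T\le C_\gamma t^2/n\le C_\gamma$.
\end{proof}

\section{Derivatives of $M$-estimators}\label{sec:deriv}

We use the Kac--Rice formula in the following form, which requires only Lipschitz regularity. Let $O\subset\R^k$ be open, and for $\xi\in\R^d$ and $\omega\in O$ let
\[
F(\xi,\omega)=F_0(\omega)-L(\omega)\xi\in\R^k .
\]
Assume that $F_0$ and $L$ are locally Lipschitz and that $L(\omega)$ has rank $k$. Given $\omega$, choose orthonormal coordinates $\xi=(\xi_1,\xi_2)\in\R^k\times\R^{d-k}$ in which $L(\omega)=(L_1,L_2)$ with $L_1$ invertible. Let $\lambda_\omega$ be the measure $d\xi_2/|\det L_1|$ on the affine space $\{\xi:F(\xi,\omega)=0\}$. It equals surface measure divided by $\det(LL^\top)^{1/2}$, so it does not depend on the coordinates.

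\begin{lemma}\label{lem:area}
For every Borel function $\phi\ge0$,
\begin{equation}\label{eq:area}
\int\sum_{\omega\in O:F(\xi,\omega)=0}\phi(\xi,\omega)\,d\xi=\int_O\int\phi(\xi,\omega)\,|\det\partial_\omega F(\xi,\omega)|\,\lambda_\omega(d\xi)\,d\omega .
\end{equation}
For almost every $\xi$, all zeros of $F(\xi,\cdot)$ avoid any prescribed null subset of $O$ and have an invertible derivative $\partial_\omega F$. In particular they are isolated.
\end{lemma}

\begin{proof}
Partition $O$ into countably many Borel sets, each contained in an open set where one fixed choice of coordinates works. On such an open set, the map $(\omega,\xi_2)\mapsto(L_1^{-1}(F_0-L_2\xi_2),\xi_2)$ is locally Lipschitz, with Jacobian $|\det\partial_\omega F|/|\det L_1|$. The area formula \cite[Section 3.3]{EG} gives \eqref{eq:area} on each piece, and we sum over the pieces.

For the second claim, let $\phi$ be the indicator that $\omega$ is in the null set, or that $\partial_\omega F$ fails to exist or to be invertible. The right-hand side of \eqref{eq:area} is then zero.
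\end{proof}

We parametrize the graph of $\partial G$ following Minty \cite{Minty}. For $\omega=(\zeta,r)\in\R^p\times\R^n$ set
\[
h=\prox_G(\zeta),\qquad s=\zeta-h,\qquad\psi=\rho'(r).
\]
Every pair $(h,s)$ with $s\in\partial G(h)$ arises from exactly one $\zeta$. The quantities $\alpha,\tau$ and those in \eqref{eq:not} become functions of $\omega$. The maps $\zeta\mapsto h$ and $r\mapsto\psi$ are 1-Lipschitz gradients of convex functions. For almost every $\omega$, their Jacobians $B$ and $D$ therefore exist and are symmetric, with $0\preceq B\preceq I_p$ and $0\preceq D\preceq I_n$.

The solutions of \eqref{eq:KKT} with $\psi\ne0$ are the zeros in $O=\{\omega:\psi\ne0\}$ of
\begin{equation}\label{eq:F}
F\big((X,\ep),\omega\big)=\begin{pmatrix}s-X^\top\psi\\ r-\ep+Xh\end{pmatrix},
\qquad\text{for which}\quad
\partial_\omega F=\begin{pmatrix}I_p-B&-X^\top D\\ XB&I_n\end{pmatrix}.
\end{equation}
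Lemma~\ref{lem:area} applies with $\xi_1=(X^\top e_\psi,\ep)$, $\xi_2=P_\psi X$ and $|\det L_1|=\tau^p$.

The next lemma extends the derivative formulae of \cite{B23,BS} to all convex penalties.

\begin{lemma}\label{lem:deriv}
For almost every $(X,\ep)\in\Omega$, the minimizer is unique, minimizers exist for all nearby data, and any selection of them is Fr\'echet differentiable at $(X,\ep)$. The matrix $Q=I_p-B+X^\top DXB$ is invertible, and $A=BQ^{-1}$ is symmetric with $A\succeq AX^\top DXA$. Moreover
\begin{equation}\label{eq:der}
\begin{aligned}
\partial_{ij}h&=A(e_j\psi_i-X^\top De_ih_j),&\qquad \partial_{ij}\psi&=-DXAe_j\psi_i-Ve_ih_j,\\
\partial h/\partial\ep&=AX^\top D,&V&=D-DXAX^\top D .
\end{aligned}
\end{equation}
The matrix $\hat H=D^{1/2}XAX^\top D^{1/2}$ has eigenvalues in $[0,1]$, rank at most $p$ and trace $\df$. Also $0\preceq V\preceq I_n$.
\end{lemma}

\begin{proof}
The minimizers form a convex set on which $\psi$ is constant. The corresponding zeros $\omega=(h+X^\top\psi,\ep-Xh)$ therefore form a convex set. For almost every $(X,\ep)$ they are isolated by Lemma~\ref{lem:area}, so there is only one. At this zero $B$ and $D$ exist, and $\det Q=\det\partial_\omega F\ne0$.

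Fix a ball centered at the minimizer. By lower semicontinuity, the objective exceeds its minimum by a positive margin on the boundary of the ball. The loss term is continuous in the data, uniformly on the ball. By convexity, for nearby data minimizers exist and all lie in the ball. Thus any selection of $\omega$ is continuous at $\xi=(X,\ep)$. Its increments satisfy
\[
0=\partial_\omega F\,\delta\omega+\partial_\xi F\,\delta\xi+o(\|\delta\omega\|+\|\delta\xi\|),
\]
which gives differentiability. Eliminating $dr$ from the linearized system yields
\[
Q\,d\zeta=(dX)^\top\psi+X^\top D\big(d\ep-(dX)h\big).
\]
With $dh=B\,d\zeta$ and $d\psi=D(d\ep-(dX)h-X\,dh)$, we obtain \eqref{eq:der}.

Finally $Q^\top AQ=Q^\top B=B-B^2+BX^\top DXB$, so that
\[
A=Q^{-\top}(B-B^2)Q^{-1}+A^\top X^\top DXA .
\]
Hence $A$ is symmetric and $A\succeq AX^\top DXA$. It follows that $\hat H\succeq\hat H^2$, so $0\preceq\hat H\preceq I_n$. The bounds on $V$ follow from $V=D^{1/2}(I_n-\hat H)D^{1/2}$.
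\end{proof}

\section{Expected determinants and proof of Proposition~\ref{prop:comp}}\label{sec:comp}

Let $O_1=\{\omega:\psi\ne0,\ h\ne0\}$. For $\omega\in O_1$ at which $B$ and $D$ exist, for $a,b\in\R$ and for $M\in\R^{n\times p}$, define
\[
\Delta(a,b;M)=\det\begin{pmatrix}I_p-B+bP_hB&-M^\top D\\ MB&I_n+aP_\psi D\end{pmatrix}.
\]

\begin{lemma}\label{lem:det}
Let $a_0\in[0,1]$ and $\theta\ge0$.
\begin{enumerate}
\item[(i)] $\Delta(a,b;\sqrt\theta M)$ is a polynomial in $(a+a_0,b,\theta)$ with nonnegative coefficients. Its degree in $\theta$ is at most the rank of $M$.
\item[(ii)] If $W\in\R^{n\times p}$ has iid $N(0,1)$ entries, then
\[
\E\,\Delta\big(a,b;\sqrt\theta(M+P_\psi WP_h)\big)=\exp(\theta\,\partial_a\partial_b)\,\Delta(a,b;\sqrt\theta M).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All coefficients are continuous in $(B,D)$, so we may assume $0\prec B\prec I_p$ and $0\prec D\prec I_n$. Then $H=B^{-1}-I_p$ and $E=D^{-1}-a_0P_\psi$ are positive definite, and
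\[
\Delta(a,b;\sqrt\theta M)=\det B\,\det D\,\det\begin{pmatrix}H+bP_h&-\sqrt\theta M^\top\\ \sqrt\theta M&E+(a+a_0)P_\psi\end{pmatrix}.
\]
Use orthonormal bases of $\R^p$ and $\R^n$ whose first vectors are $e_h$ and $e_\psi$. Then $P_h$ and $P_\psi$ are diagonal.

(i) Expand along the diagonal. The coefficient of $(a+a_0)^jb^l$ in the last determinant is a sum of principal minors of the form
\[
\det H_0\,\det E_0\,\det\big(I+\theta H_0^{-1/2}M_0^\top E_0^{-1}M_0H_0^{-1/2}\big).
\]
Here $H_0,E_0$ are principal submatrices of $H,E$, and $M_0$ is a submatrix of $M$. Each such minor is a polynomial in $\theta$ with nonnegative coefficients, of degree at most the rank of $M$.

(ii) Let $S$ be a square matrix, let $i\ne j$, and let $\partial_i$ denote differentiation in the entry $S_{ii}$. The function $z\mapsto\det(S+z(e_ie_j^\top-e_je_i^\top))$ has degree at most two, and the coefficient of $z^2$ is $\partial_i\partial_j\det S$. Its mean for $z\sim N(0,\theta)$ is therefore $(1+\theta\partial_i\partial_j)\det S$.

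In our bases, $P_\psi WP_h$ vanishes in its first row and column, and has iid $N(0,1)$ entries elsewhere. Averaging these entries one at a time applies the operator $\prod_{i,j}(1+\theta\partial_i\partial_j)$ to the determinant. Here $i$ runs over the diagonal positions containing $a$, and $j$ over those containing $b$. The determinant is affine in each diagonal entry, so this operator acts as $\exp(\theta\sum_i\partial_i\sum_j\partial_j)=\exp(\theta\partial_a\partial_b)$.
\end{proof}

For $\xi=(Z,Y,\ep)\in\R^p\times\R^n\times\R^n$ and $\omega\in O_1$, consider the auxiliary system
\begin{equation}\label{eq:aux}
F^{\rm aux}(\xi,\omega)=\begin{pmatrix}s+(Y^\top\psi)e_h-\tau Z\\ r-\ep+(Z^\top h)e_\psi-\alpha Y\end{pmatrix},
\qquad a=\frac{Z^\top h}\tau,\quad b=\frac{Y^\top\psi}\alpha .
\end{equation}
Lemma~\ref{lem:area} applies with $\xi_1=(Z,\ep)$, $\xi_2=Y$ and $|\det L_1|=\tau^p$. For fixed $\xi$, the differentials of the two components are
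\[
ds+bP_h\,dh-(Ze_\psi^\top-e_hY^\top)d\psi
\qquad\text{and}\qquad
dr+aP_\psi\,d\psi+(e_\psi Z^\top-Ye_h^\top)dh .
\]
Hence
\begin{equation}\label{eq:auxjac}
\det\partial_\omega F^{\rm aux}=\Delta\big(a,b;e_\psi Z^\top-Ye_h^\top\big).
\end{equation}

\begin{lemma}\label{lem:unique}
For almost every $\xi$, the system \eqref{eq:aux} has at most one zero with $a>-1$ and $b>0$.
\end{lemma}

\begin{proof}
Take two such zeros, and mark the second with a tilde. The equations read $s=\tau Z-bh$ and $r=\ep+\alpha Y-a\psi$. Using $Z^\top h=a\tau$ and $Y^\top\psi=b\alpha$, we find
\begin{align*}
(s-\tilde s)^\top(h-\tilde h)&=(\tau-\tilde\tau)(a\tau-\tilde a\tilde\tau)-(\alpha-\tilde\alpha)(b\alpha-\tilde b\tilde\alpha)-(b+\tilde b)(\alpha\tilde\alpha-h^\top\tilde h),\\
(r-\tilde r)^\top(\psi-\tilde\psi)&=(\alpha-\tilde\alpha)(b\alpha-\tilde b\tilde\alpha)-(\tau-\tilde\tau)(a\tau-\tilde a\tilde\tau)-(a+\tilde a)(\tau\tilde\tau-\psi^\top\tilde\psi).
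\end{align*}
Adding these identities and applying \eqref{eq:coco} gives
\[
(\tau-\tilde\tau)^2+(2+a+\tilde a)(\tau\tilde\tau-\psi^\top\tilde\psi)+(b+\tilde b)(\alpha\tilde\alpha-h^\top\tilde h)\le0 .
\]
All three terms are nonnegative. Hence the two zeros have the same $\psi$ and the same $e_h$, and so the same $s$.

The sets $\{h':s\in\partial G(h')\}$ and $\{r':\rho'(r')=\psi\}$ are convex, and $\alpha$ is affine on the segment $[h,\tilde h]$. The whole segment between the two zeros therefore consists of zeros. For almost every $\xi$ the zeros are isolated, so the two coincide.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Put $a_0=c/q\in(0,1]$ and $\mathcal I=(\max(0,-m-c),\infty)$. Both are functions of $\omega$.

\emph{Step 1: the law of the data.} For fixed $\omega\in O_1$, the data for which \eqref{eq:F} vanishes are
\[
X=X_0+P_\psi WP_h,\qquad X_0=e_\psi s^\top/\tau+we_h^\top,\qquad\ep=r+\alpha(me_\psi+w),
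\]
where $w=P_\psi Xe_h$ and $W\in\R^{n\times p}$. Let $\phi_p$ be the standard normal density on $\R^p$, and define the measure
\[
\nu(d\omega,dw)=\tau^{-p}\phi_p(s/\tau)\,f_\ep\big(r+\alpha(me_\psi+w)\big)\,N(0,P_\psi)(dw)\,d\omega .
\]
By Lemma~\ref{lem:area} and the uniqueness in Lemma~\ref{lem:deriv}, every Borel function $\phi\ge0$ satisfies
\begin{equation}\label{eq:law}
\E[I\{\Omega_1\}\phi(\omega,X)]=\int\E_W\big[\phi(\omega,X)\,\Delta(0,0;X)\big]\,d\nu .
\end{equation}
On the right, $X=X_0+P_\psi WP_h$ and $W$ has iid $N(0,1)$ entries. No absolute value is needed, by Lemma~\ref{lem:det}(i).

\emph{Step 2: the counts $\hat K$ and $N$.} Given the data, draw $(\hat K,N)$ with generating function
\begin{equation}\label{eq:pgf}
\E[\theta^{\hat K}\eta^N\mid X,\ep]=\Delta\big(a_0(\eta-1),0;\sqrt\theta X\big)\big/\Delta(0,0;X).
\end{equation}
This defines a probability law by Lemma~\ref{lem:det}(i). For $\eta=1$, the right-hand side is
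\[
\det\big(Q+(\theta-1)X^\top DXB\big)/\det Q=\det\big(I_n+(\theta-1)\hat H\big).
\]
The lower right block of $(\partial_\omega F)^{-1}$ is $I_n-XAX^\top D$. So for $\theta=1$, the right-hand side of \eqref{eq:pgf} is
\[
\det\big(I_n+(\eta-1)a_0P_\psi D(I_n-XAX^\top D)\big)=\det\big(I_n+(\eta-1)a_0P_\psi VP_\psi\big).
\]
As for the number of points of a determinantal process \cite{HKPV}, $\hat K$ and $N$ are thus each distributed as a sum of independent Bernoulli variables. The parameters are the eigenvalues of $\hat H$ and of $a_0P_\psi VP_\psi$. The means are $\df$ and $a_0(v-e_\psi^\top Ve_\psi)$, as required in (a).

\emph{Step 3: the count $K$.} The matrix $X_0$ has rank at most two. By Lemma~\ref{lem:det}(i),
\begin{equation}\label{eq:pi}
\Delta(a,b;\sqrt\theta X_0)=\sum_{j,l\ge0}\sum_{i=0}^2\pi_{j,l,i}\,(a+a_0)^jb^l\theta^i,\qquad\pi_{j,l,i}=\pi_{j,l,i}(\omega,w)\ge0 .
\end{equation}
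Apply Lemma~\ref{lem:det}(ii), and evaluate at $b=0$ and $a+a_0=a_0\eta$. This gives
\[
\E_W\Delta\big(a_0(\eta-1),0;\sqrt\theta X\big)=\sum_{l,k\ge0}\sum_{i=0}^2\Pi_{l,k,i}\,\theta^{l+i}\eta^k,
\qquad\Pi_{l,k,i}=\pi_{l+k,l,i}\frac{(l+k)!}{k!}a_0^k .
\]
By \eqref{eq:law} and \eqref{eq:pgf}, the law of $(\omega,w)$ on the event $\{\hat K=j,N=k\}$ has density $\sum_{l+i=j}\Pi_{l,k,i}$ with respect to $\nu$.

Given the data and $(\hat K,N)$, choose a pair $(l,i)$ with $l+i=\hat K$, with probability proportional to $\Pi_{l,N,i}$. Set $K=l$. This completes (a). On the event $\{K=l,N=k,\hat K=l+i\}$, the law of $(\omega,w)$ is now $\Pi_{l,k,i}\,d\nu$.

\emph{Step 4: the variable $u$.} The map $u\mapsto u(u+m+c)$ is an increasing bijection from $\mathcal I$ onto $(0,\infty)$, so (b) defines $u$. Given $K=l$ and $N=k$, its conditional density on $\mathcal I$ is
\[
(2u+m+c)\,e^{-u(u+m+c)}\,\frac{[u(u+m+c)]^{l+k}}{(l+k)!}.
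\]
Put $a=(m+u)/q$ and $b=qu$. Then $(a+a_0)b=u(u+m+c)$ and $a_0b=cu$. The product of the last display with $\Pi_{l,k,i}$ is therefore
\[
(2u+m+c)\Poi(k;cu)\;e^{-u(m+u)}\;\pi_{l+k,l,i}\,(a+a_0)^{l+k}b^l .
\]
On $\mathcal I$ we have $a+a_0>0$ and $b>0$. The terms $\pi_{l+k,l,i}(a+a_0)^{l+k}b^l$ are then distinct nonnegative terms of \eqref{eq:pi} at $\theta=1$. Summing over $(l,k,i)$, we find that the left-hand side of (c) is at most
\begin{equation}\label{eq:bridge}
\int\!\!\int_{\mathcal I}\varphi(s/\tau+ue_h)\,e^{-u(m+u)}\,\Delta(a,b;X_0)\,du\,d\nu .
\end{equation}

\emph{Step 5: the auxiliary system.} Let $Z_0\sim N(0,I_p)$, $Y\sim N(0,I_n)$ and $\ep\sim f_\ep$ be independent. We apply Lemma~\ref{lem:area} to $F^{\rm aux}$ with $\xi=(Z_0,Y,\ep)$.

For fixed $\omega$, write $Y=ue_\psi-w$, where $u\sim N(0,1)$ and $w\sim N(0,P_\psi)$ are independent. The equation $F^{\rm aux}=0$ is equivalent to
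\[
Z_0=s/\tau+ue_h,\qquad\ep=r+\alpha(me_\psi+w).
\]
For these values, the numbers $a,b$ in \eqref{eq:aux} are those of Step 4, and $e_\psi Z_0^\top-Ye_h^\top=X_0$. Moreover
\[
\phi_p(s/\tau+ue_h)\,\phi_1(u)=(2\pi)^{-1/2}\phi_p(s/\tau)\,e^{-u(m+u)} .
\]
By \eqref{eq:area} and \eqref{eq:auxjac}, the integral \eqref{eq:bridge} equals
\[
\sqrt{2\pi}\;\E\Big[\varphi(Z_0)\,\#\big\{\omega\in O_1:\ F^{\rm aux}(\xi,\omega)=0,\ a>-a_0,\ b>0\big\}\Big].
\]
Since $a_0\le1$, the number of zeros counted here is at most one by Lemma~\ref{lem:unique}. This proves (c).
\end{proof}

\section{A Stein bound at a fixed scale}\label{sec:stein}

We use the following result \cite[Corollary 2.5]{B23}. Let $X$ have iid $N(0,1)$ entries, and let $f:\R^{n\times p}\to\R^n$ be weakly differentiable with $\|f\|\le1$. Then
\[
\Psi=\|X^\top f\|^2-p\|f\|^2-\sum_j\Big(\sum_i\partial_{ij}f_i\Big)^2-2\sum_{i,j}f_i\,e_j^\top X^\top\partial_{ij}f
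\]
satisfies
\begin{equation}\label{eq:bellec}
\E|\Psi|\le C\Big\{\E\|\nabla f\|_F^2+\sqrt{n+p}+\E\big[(p+\|X\|_{op}^2)\|\nabla f\|_F^2\big]^{1/2}\Big\}.
\end{equation}
In \cite{B23} the right-hand side is controlled through a Lipschitz constant, which is where the structural assumptions enter. We control it instead through the trace of $A$, which can be bounded in expectation by one integration by parts.

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
We may assume that $G$ is finite at some point of the ball $\{\|h\|\le\bar\alpha\}$, since otherwise $\mathcal E$ is empty. For $\mu\ge0$, let $G_\mu$ equal $G+\mu\|\cdot\|^2/2$ on this ball and $+\infty$ outside it. Let $(h_\mu,\psi_\mu)$ solve \eqref{eq:KKT} for $G_\mu$, and put
\[
f_\mu=\psi_\mu/\max(\|\psi_\mu\|,\bar\tau).
\]
We restrict $\mu>0$ to a sequence tending to zero. Fix $\ep$ such that Lemma~\ref{lem:deriv} holds for almost every $X$, for $G$ and for these $G_\mu$. By Fubini's theorem, almost every $\ep$ qualifies. All expectations below are over $X$.

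\emph{Step 1: a gradient bound uniform in $\mu$.} Let $\mu>0$. We drop the subscript in this step and write $d=\max(\tau,\bar\tau)$. The right-hand side of \eqref{eq:mono} is at most
\[
\|X-\tilde X\|_{op}\big(\tau\|h-\tilde h\|+\bar\alpha\|\psi-\tilde\psi\|\big),
\]
and $\tau\le\|\rho'(\ep)\|+\bar\alpha\|X\|_{op}$. Thus $h$ and $f$ are bounded and locally Lipschitz, with gradients of at most linear growth. Stein's formula gives
\begin{equation}\label{eq:stein}
\E\sum_{i,j}\partial_{ij}(f_ih_j)=\E[f^\top Xh]\le C_\gamma\sqrt n\,\bar\alpha .
\end{equation}
On $\{\psi=0\}$, both $f$ and $\nabla f$ vanish almost everywhere, and we set $A=0$. Elsewhere $\partial_{ij}f=d^{-1}P\,\partial_{ij}\psi$ almost everywhere, with $P=I_n$ if $\tau\le\bar\tau$ and $P=P_\psi$ otherwise. By \eqref{eq:der},
\[
d\sum_{i,j}\partial_{ij}(f_ih_j)=\tau^2\Tr A-\psi^\top(I_n+P)DXAh-\alpha^2\Tr(PV).
\]
Since $AX^\top D^2XA\preceq AX^\top DXA\preceq A$, we have $\|DXA\|_F^2\le\Tr A$. The last display is therefore at least
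\[
\tau^2\Tr A-2\tau\alpha\sqrt{\Tr A}-n\alpha^2\ \ge\ \tfrac12\tau^2\Tr A-(n+2)\bar\alpha^2 .
\]
Together with \eqref{eq:stein} and $d\ge\bar\tau$, this gives $\E[\tau^2\Tr A/d]\le C_\gamma\bar\tau\Lambda^2$. By \eqref{eq:der} again, $\|\nabla f\|_F^2\le2(\tau^2\Tr A+n\bar\alpha^2)/d^2$. Hence
\begin{equation}\label{eq:sob}
\E\|\nabla f_\mu\|_F^2\le C_\gamma\Lambda^2 .
\end{equation}

\emph{Step 2: the limit $\mu\to0$.} We have $X^\top\psi_\mu-\mu h_\mu\in\partial G_0(h_\mu)$. Inequality \eqref{eq:coco} for $G_0$ then gives
\[
\|\psi_\mu-\psi_0\|^2\le-\mu h_\mu^\top(h_\mu-h_0)\le2\mu\bar\alpha^2 .
\]
So $f_\mu\to f_0$ uniformly. By weak compactness in the Gaussian Sobolev space, $f_0$ is weakly differentiable and satisfies \eqref{eq:sob}. Let
\[
f=\chi f_0,\qquad\chi=\min\big\{1,(\kappa\sqrt n+1-\|X\|_{op})_+\big\}.
\]
The function $\chi$ is 1-Lipschitz. Hence $\E\|\nabla f\|_F^2\le C_\gamma\Lambda^2$, and $\nabla f=0$ when $\|X\|_{op}>\kappa\sqrt n+1$. By \eqref{eq:bellec},
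\begin{equation}\label{eq:Psi}
\E|\Psi|\le C_\gamma(\sqrt n\Lambda+\Lambda^2).
\end{equation}

\emph{Step 3: evaluation on $\mathcal E$.} Now $h,\psi,A,V$ refer to the original penalty $G$. By Lemma~\ref{lem:deriv}, almost every $X\in\mathcal E$ has a neighborhood on which the ball constraint is inactive and $f=\psi/\bar\tau$. Weak and classical derivatives agree almost everywhere on the set where the latter exist. So \eqref{eq:der} gives, almost everywhere on $\mathcal E$ and with $z=AX^\top D\psi$,
\[
\bar\tau^2\Psi=\|s\|^2+(2\df-p)\tau^2-\|vh+z\|^2+2h^\top X^\top V\psi .
\]
Here $|h^\top X^\top V\psi|\le\kappa\Lambda\bar\tau^2$. It follows that
\[
\|vh+z\|^2\le C_\gamma\bar\tau^2(|\Psi|+n+\Lambda),\qquad
|U|\le\bar\tau^2(|\Psi|+2\kappa\Lambda)+2\|vh+z\|\,\|z\|+\|z\|^2 .
\]
Let $S=\|\nabla f\|_F+\Lambda$. The formula for $\partial_{ij}\psi$ shows that
\[
\|z\|\le\tau\|DXA\|_F\le\|\nabla\psi\|_F+\alpha\|V\|_F\le\bar\tau S .
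\]
Therefore $|U|\le C_\gamma\bar\tau^2(|\Psi|+\sqrt nS+S^2)$ on $\mathcal E$. We conclude using \eqref{eq:Psi} and $\E S^2\le C_\gamma\Lambda^2$.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) Let $\delta=v^{-1/2}$, $\sigma_0^2=1$ and $\sigma_1^2=1+\delta$. Write $h=\sigma h_1$, where the law of $(X,h_1)$ does not depend on $(\beta,\sigma)$. The data are equivalent to $(X,\beta+\sigma h_1,r)$. Given $X$, the residual $r$ is independent of $h_1$, and is $N(0,\sigma^2I_v)$ in an orthonormal basis of $\ker X^\top$.

The Kullback--Leibler divergence between the two laws of $r$ is $v(\delta-\log(1+\delta))/2\le1/4$. By Pinsker's inequality, their total variation distance is at most $8^{-1/2}$. Draw $\beta\sim N(0,k^2I_p)$. Given $(X,h_1)$, the total variation distance between the two laws of $\beta+\sigma h_1$ tends to zero as $k\to\infty$. For large $k$, the two laws of $(X,h_1,\hat\beta,r)$ are thus within distance $1/2$.

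The events
\[
\big\{\,|\tilde R-\sigma_j^2\|h_1\|^2|<\delta\sigma_j^2\|h_1\|^2/3\,\big\},\qquad j=0,1,
\]
are disjoint, because $\delta\le1$. For one value of $j$, the $j$-th event therefore has probability at most $3/4$ under $\sigma_j$. Since $R=\sigma_j^2\|h_1\|^2$ under $\sigma_j$, the claim follows.

(ii) First take $\sigma=1$, and compare $\beta=\theta e_1$ with $\beta=(\theta+n^{-1/2})e_1$. The divergence between the two laws of the data is $1/2$, so their total variation distance is at most $1/2$. The two values of $R$ differ by at least $2\theta/\sqrt n$. Under one of the two laws, $|\tilde R-R|\ge\theta/\sqrt n$ with probability at least $1/4$.

Next let $\delta=\sqrt p/(2n)\le1/2$. Let $\P_0$ correspond to $\beta=0$ and $\sigma=1$. Let $\P_1$ be the mixture in which $\sigma^2=1-\delta$ and $\beta$ is uniform on $\{\pm\sqrt{\delta/p}\}^p$. Given $\beta$, an observation $(x_i,y_i)$ is centered Gaussian with covariance $\left(\begin{smallmatrix}I_p&\beta\\ \beta^\top&1\end{smallmatrix}\right)$. For an independent copy $\beta'$ of $\beta$, a Gaussian integral and Hoeffding's lemma give
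\[
\E_0\Big[\Big(\frac{d\P_1}{d\P_0}\Big)^2\Big]=\E(1-\beta^\top\beta')^{-n}\le\E e^{2n|\beta^\top\beta'|}\le2e^{2n^2\delta^2/p}<4 .
\]
We have $R=0$ under $\P_0$ and $R=\delta$ under $\P_1$. If $\P_0(\tilde R\ge\delta/2)<1/16$, the Cauchy--Schwarz inequality gives $\P_1(\tilde R\ge\delta/2)\le1/2$. In either case, some admissible $(\beta,\sigma)$ has $\P(|\tilde R-R|\ge\delta/2)\ge1/16$. We keep whichever of the two constructions gives the larger threshold.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} K.~Asgari, A.~Montanari and B.~Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

\bibitem{BEM} M.~Bayati, M.~A.~Erdogdu and A.~Montanari. Estimating Lasso risk and noise level. In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{B23} P.~C.~Bellec. Out-of-sample error estimation for M-estimators with convex penalty. \emph{Inf. Inference}, 12(4):2782--2817, 2023. Statement numbers refer to arXiv:2008.11840.

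\bibitem{B25} P.~C.~Bellec. Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$. \emph{Ann. Statist.}, 53(2):531--560, 2025.

\bibitem{ALO1} P.~C.~Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference I. arXiv:2501.02624, 2025.

\bibitem{ALO2} P.~C.~Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877, 2026.

\bibitem{BK} P.~C.~Bellec and T.~Koriyama. Error estimation and adaptive tuning for unregularized robust M-estimator. \emph{J. Mach. Learn. Res.}, 26, 2025. arXiv:2312.13257.

\bibitem{BS} P.~C.~Bellec and Y.~Shen. Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. In \emph{Conference on Learning Theory}, pages 1912--1947, 2022.

\bibitem{CMW} M.~Celentano, A.~Montanari and Y.~Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.}, 51(5), 2023.

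\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces, Vol.~I}. North-Holland, 2001.

\bibitem{Dicker} L.~H.~Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 101(2), 2014.

\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{GG} C.~D.~Godsil and I.~Gutman. On the matching polynomial of a graph. In \emph{Algebraic Methods in Graph Theory}. North-Holland, 1981.

\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.

\bibitem{HKPV} J.~B.~Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.}, 3, 2006.

\bibitem{ITV} Y.~I.~Ingster, A.~B.~Tsybakov and N.~Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 4, 2010.

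\bibitem{Leeb} H.~Leeb. Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. \emph{Bernoulli}, 14(3), 2008.

\bibitem{MBB} A.~Maillard, G.~Ben Arous and G.~Biroli. Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143, 2019.

\bibitem{Minty} G.~J.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.

\bibitem{MM} L.~Miolane and A.~Montanari. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.}, 49(4), 2021.

\bibitem{TAH} C.~Thrampoulidis, E.~Abbasi and B.~Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory}, 64(8), 2018.

\bibitem{VG} N.~Verzelen and E.~Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 24(4B), 2018.

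\end{thebibliography}
\end{document}
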